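# Out of Step: Windowed Backoff and the Golden Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** A batch of $n$ packets that start windowed binary exponential backoff together finishes in $\Theta(n\log n)$ slots. We show that this bound depends on the packets' windows lining up. If the same packets arrive two per slot, the makespan grows to $\Theta(n\log^{\alpha}n)$, where $\alpha=1/\log_2\phi\approx1.44$ and $\phi$ is the golden ratio. More generally, for arrival times fixed in advance within a period of $\Delta$ slots, we determine the worst-case makespan up to a constant factor for every $\Delta$. It follows that the competitive ratio for makespan is $\Theta(\log^\alpha n)$. Even a single batch is affected: if half of it uses initial window size 2 and half uses 3, the makespan is $\Theta(n\log^{1.232\ldots}n)$. All bounds hold with high probability.

## 1 Introduction

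Devices that share a channel commonly resolve collisions by retrying at random times within a sequence of windows. Bender et al. [4] determined how long several such algorithms take on a batch of packets. Zhou, Calvert, and Young [13] revisited these bounds by treating each window as a balls-in-bins experiment and counting its singletons. In both batch analyses, all packets have the same windows. Here, we examine what happens when they do not.

**Formal Model.** Time is divided into slots. There are $n$ packets, each with an *arrival time* $a\in\{0,\dots,\Delta-1\}$ that is fixed before the execution. A packet divides the slots $a+1,a+2,\dots$ into consecutive *windows*, and it sends in one uniformly random slot of each window that it enters. If no other packet sends in that slot, it *succeeds* and leaves. Otherwise it *fails*, waits for the window to end, and enters its next window. The *makespan* is the slot of the last success.

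Under Binary Exponential Backoff (BEB), window sizes double. The initial size is 1 unless stated otherwise, so the window of size $v$ is $[a+v,a+2v)$. Under Fixed Backoff (FB), all windows have the same size. We write $\lg$ for $\log_2$, and *with high probability* (w.h.p.) means with probability $1-O(1/n)$.

**Background.** For a batch ($\Delta=1$), once windows have size $\Theta(n)$, each window roughly squares the fraction of packets that remain. About $\lg\lg n$ further windows are therefore needed. This gives makespan $\Theta(n\lg n)$ for BEB, and $n\lg\lg n+O(n)$ for FB with window size $n+\sqrt n$ [4, 13]. Zhou et al. remark that the choice of the constant initial size does not affect BEB's asymptotics. This is so when all packets make the same choice and start together.

We ask: *how much of the batch makespan is owed to the alignment of the windows?*

**Our Goal.** One might expect spreading out the arrivals to help, or at worst to cost a constant factor. We show that it changes the order of growth, and we aim for matching upper and lower bounds on this change.

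### 1.1 Our Results

Let $\phi=(1+\sqrt5)/2$ and $\alpha=1/\lg\phi=1.4404\ldots$. For $\Delta\le n$, define
$$T(n,\Delta)=n\,\ell\left(\frac{\lg n}{\ell}\right)^{\alpha},\qquad \ell=\lg\frac{2n}{\Delta}.$$
For $\Delta>n$, define
$$T(n,\Delta)=\Delta\left(1+\frac{\lg n}{L}\right)^{\alpha},\qquad L=\lg\frac{2\Delta}{n}+x^2,\qquad x=\max\left\{0,\ \lg\frac{\Delta}{n\lg n}\right\}.$$

**Theorem 1.** *For every $\Delta\ge1$ and all arrival times in $\{0,\dots,\Delta-1\}$, BEB has makespan $O(T(n,\Delta))$ w.h.p. For every $\Delta$, some such arrival times give makespan $\Omega(T(n,\Delta))$ w.h.p. If $\Delta\le n/2$, the lower bound holds for evenly spread arrivals, meaning that at least $\lfloor n/\Delta\rfloor$ packets arrive at each time. The hidden constants are absolute.*

Thus, the batch bound survives when $\Delta\le n^{1-\Omega(1)}$, while two arrivals per slot give $\Theta(n\lg^\alpha n)$. The worst-case makespan becomes $O(\Delta)$ only when $\Delta\ge n2^{\Omega(\sqrt{\lg n})}$.

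If the last arrival is at time $\Delta-1$, an optimal schedule has makespan $\Theta(n+\Delta)$. Since $T(n,\Delta)=O((n+\Delta)\lg^\alpha n)$, we obtain the competitive ratio of BEB.

**Corollary 1.** *For any $n$ arrival times fixed in advance, the makespan of BEB is w.h.p. within an $O(\lg^\alpha n)$ factor of the optimal makespan. This factor is tight.*

Exponents between 1 and $\alpha$ arise when there are only a few different window sequences. For $k\ge1$, let $y_k>1$ solve $y^{2k-1}=y^{k-1}+1$, and let $\alpha_k=1/(k\lg y_k)$. Then $\alpha_1=1$, $\alpha_2=1.232\ldots$, $\alpha_3=1.303\ldots$, and $\alpha_k\to\alpha$.

**Theorem 2.** *For each constant $k\geq 1$, the following hold for BEB w.h.p.*

- *(a) With at most $k$ distinct arrival times, all less than $n$, the makespan is $O(n\lg^{\alpha_k}n)$. It is $\Theta(n\lg^{\alpha_k}n)$ if at least $\lfloor n/k\rfloor$ packets arrive at each time $j\lfloor n/k\rfloor$, for $0\le j<k$.*
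- *(b) Suppose that all packets arrive at time 0, and that their initial window sizes are constants $c_0<\dots<c_{k-1}<2c_0$, each used by at least $\lfloor n/k\rfloor$ packets. Then the makespan is $\Theta(n\lg^{\alpha_k}n)$.*

For FB, misalignment multiplies the first-order term by $\alpha$.

**Theorem 3.** *Consider FB with window size $w$, where $n\le w=O(n)$. For all arrival times in $\{0,\dots,\Delta-1\}$, the makespan is w.h.p. at most $\Delta+\alpha w\lg\lg n+O(n)$. If one packet arrives at each time $0,\dots,n-1$, it is w.h.p. $\alpha w\lg\lg n\pm O(n)$.*

### 1.2 Related Work

**Backoff Algorithms.** The closest results are the batch bounds of [4, 13]; see also [2] and the survey [3]. For packets arriving over time, Bender et al. [4] study which rates of adversarial traffic keep BEB stable, and they prove instability at rates of order $\lg\lg n/\lg n$. The idea of congesting BEB with a burst followed by a slow stream comes from that work and also appears in [5]. Our Lemma 7 is a version of it, which we need only when $\Delta>32n$.

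De Marco and Stachowiak [7] and Cai et al. [6] study the latency that protocols can achieve under adversarial arrivals. Aldous [1] and Goldberg and Lapinskas [9] prove instability of probability-based backoff under unending Poisson arrivals. We are not aware of an earlier tight makespan bound for windowed BEB with staggered arrivals or mixed initial windows.

**Dependencies & Balls-in-Bins.** The singleton bounds of [13] concern identical balls in one window, so they do not cover overlapping windows. We instead reveal the balls one at a time and use a standard sequential Chernoff bound. Fibonacci recurrences in the exponent are familiar from Vöcking's asymmetric load balancing [12] and from parallel peeling with subtables [10]. In those settings, breaking the symmetry helps, whereas here it hurts.

## 2 Analysis for Overlapping Windows

### 2.1 Preliminaries

Throughout, $n$ is sufficiently large and $\sigma=\ln^2n$. We do not optimize constants. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $e^{-\Omega(\sigma)}$. We combine only polynomially many such events, so we omit the union bounds.

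We use two views of an execution. In the first, every packet *draws* a slot for each of its windows in advance, and it sends in that slot if it enters the window.

**Fact 1.** *Fix the draws. Every transmission that a set of packets makes when running alone is also made when other packets are added.*

Indeed, if this is true before slot $t$, then every failure before $t$ persists, and hence so does every transmission in slot $t$.

In the second view, which is our default, we list the windows of all packets in order of their first slots, breaking ties in a fixed way. Windows of different packets are distinct entries, even if they consist of the same slots. We go through the list and throw a *ball* into a uniformly random slot of each window that is entered.

Whether a window is entered is determined by the earlier balls, because every window that meets the packet's previous window comes earlier in the list. Each ball is thus uniform in its window given all earlier balls. A ball fails if its slot ends up holding another ball.

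**Lemma 1 (Chernoff bound).** *Let $Y_1,\dots,Y_M$ be indicator variables revealed in order, and let $p_t$ be the probability that $Y_t=1$ given everything revealed before step $t$. Let $Y=\sum Y_t$ and $P=\sum p_t$. Then $P/2-\sigma\le Y\le2P+\sigma$ w.o.p.*

*Proof.* The conditional expectation of $e^{\lambda Y_t}$ is at most $\exp((e^\lambda-1)p_t)$. Hence $E[\exp(\lambda Y-(e^\lambda-1)P)]\le1$. Apply Markov's inequality with $\lambda=1$ and $\lambda=-1$. ∎

Note that $P$ is random, and we may bound it by quantities that are known only at the end of the execution.

### 2.2 Bounding Collisions

Fix a finite set $A$ of windows. A *rival* of $A$ is a ball whose window meets a window of $A$, with one exception: a ball that precedes all of $A$ in the list and lands outside all windows of $A$ is not a rival. The balls of $A$ are themselves rivals.

**Lemma 2.** *Suppose every window that meets a window of $A$ has size at least $w$. Let $m$ be the number of balls of $A$, and let $r$ be the number of rivals. Then w.o.p. at most $4mr/w+2\sigma$ balls of $A$ fail.*

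*Proof.* The number of failures is at most the total number of events of two kinds:

1. A ball of $A$ lands in an occupied slot.
2. A ball lands in a slot whose only occupant is a ball of $A$.

Any ball lying in a window of $A$ is a rival. So each ball of $A$ causes the first event with conditional probability at most $r/w$. The second event has conditional probability at most $m/w$, and this probability is positive only for rivals. For both kinds $P\le mr/w$, and Lemma 1 applies. ∎

The remaining bounds of this section hold regardless of which other packets are present.

**Lemma 3.** *Let $S$ be a set of slots. Let $A$ and $B$ be sets of windows, possibly equal, whose members contain $S$ and have size at most $w$. Let $0<u,u'\le w$, and suppose that*
$$f=\frac{uu'|S|}{32w^2}\ge\sigma .$$
*The following holds w.o.p. If at least $u$ balls of $A$ are thrown, and after these at least $u'$ balls of $B$ are thrown, then at least $f$ balls of $B$ fail.*

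*Proof.* We claim that at least $u|S|/(8w)$ slots of $S$ are occupied after the first $\lceil u\rceil$ balls of $A$. This is clear if half of $S$ is occupied by then. Otherwise, each of those balls had conditional probability at least $|S|/(2w)$ of landing in an empty slot of $S$. Lemma 1 then gives at least $u|S|/(4w)-\sigma\ge u|S|/(8w)$ occupied slots.

Each later ball of $B$ lands in an occupied slot with conditional probability at least $u|S|/(8w^2)$. These probabilities sum to at least $4f$, so Lemma 1 gives at least $2f-\sigma\ge f$ failures. ∎

Taking $A=B$ and $u=u'=m/3$ yields the following.

**Corollary 2.** *Suppose the windows of $A$ have size $w$ and share at least $w/2$ slots. Let $m\le w$ satisfy $m^2/(2^{10}w)\ge\sigma$. Then w.o.p., if at least $m$ balls of $A$ are thrown, at least $m^2/(2^{10}w)$ of them fail.*

## 3 Bounding Remaining Packets

We say that slots $t_0<t_1<\cdots$ *define rounds* if, for each $i\geq 0$, every packet has exactly one window starting in $[t_i,t_{i+1})$. This is its *round-$i$ window*, and $m_i$ denotes the number of packets that enter their round-$i$ window.

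A round-$i$ window lies within $[t_i,t_{i+2})$, and windows preceding round 0 lie before $t_1$. Hence, for $i\ge1$, a round-$i$ window meets only windows of rounds $i-1$, $i$, and $i+1$.

**Intuition for Our Approach.** With aligned windows of size $w$, we have $m_{i+1}\approx m_i^2/w$, so $\lg(w/m_i)$ doubles in each round. With staggered windows, an early packet in round $i$ overlaps late packets that are still in round $i-1$, and these are far more numerous. This suggests $m_{i+1}\approx m_im_{i-1}/w$, so that $\lg(w/m_i)$ grows like the Fibonacci numbers.

The difficulty is in the lower bound. The latest packets have nobody behind them, so they finish quickly. The next latest are then in the same position, and so on. We handle this with a sequence of ever earlier groups, where group $j$ needs to last only until round $j$.

### 3.1 Analysis

The first two lemmas start and finish our upper bounds.

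**Lemma 4.** *Designate some windows of each packet, such that $O(n\lg n)$ windows in total meet a designated window. Call a packet unlucky if, in each of its designated windows, its drawn slot is also drawn by another packet. If every packet is unlucky with probability at most $\pi$, then w.o.p. at most $\pi n+n^{2/3}$ packets fail in all of their designated windows.*

*Proof.* Every such packet is unlucky. The number of unlucky packets is a function of $M=O(n\lg n)$ independent draws. Changing one draw affects at most three packets: its owner, one left alone in the old slot, and one that was alone in the new slot. By the bounded differences inequality [11], this number exceeds its mean by $n^{2/3}$ with probability at most $\exp(-2n^{4/3}/(9M))$. ∎

**Lemma 5.** *Suppose the windows of all rounds have size at least $n$, and fix $i\ge0$. Then w.h.p., $m_i\le n^{1/5}$ implies $m_{i+3}=0$.*

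*Proof.* Consider the first $M=\lfloor4n^{1/5}\rfloor$ balls of rounds $i,\dots,i+3$, or all of them if there are fewer. If $m_i\le n^{1/5}$, no ball of these rounds is left out. If some packet then fails in rounds $i+1$ and $i+2$, two of these balls each land on an earlier one. This has probability at most $M^2(M/n)^2=O(n^{-6/5})$. ∎

The next two lemmas start our lower bounds.

**Lemma 6.** *Let $G$ be a set of $N$ packets that run BEB with the same constant initial size, and whose arrival times lie among at most $N/2$ consecutive integers. Let $v\ge N$ be one of their window sizes, with $v2^{-112v/N}\ge\sigma$. Regardless of other packets, w.o.p. at least $v2^{-112v/N}$ packets of $G$ enter their window of size $v$.*

*Proof.* The hypotheses imply $N\ge\sigma$, so there is a window size $v_0\in(N/8,N/4]$. The smaller windows of $G$ lie within $3N/4$ slots, and each slot has at most one success. Thus at least $N/4$ packets enter their window of size $v_0$.

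Split $G$ into eight fixed subgroups, each with arrival times differing by at most $N/16$. In some subgroup, at least $N/32$ packets enter the window of size $v_0$. Within any subgroup, the windows of size $v_t=2^tv_0$ share at least $v_t/2$ slots.

Let $z_t=2^{11}v_t2^{-14\cdot2^t}$. This sequence is decreasing, $z_0=v_0/8\le N/32$, and $z_{t+1}=z_t^2/(2^{10}v_t)$. By Corollary 2 and induction, at least $z_t$ packets of that subgroup enter their window of size $v_t$, provided $z_t\ge\sigma$. When $v_t=v$, we have $2^t\le8v/N$, and so $z_t\ge v2^{-112v/N}$. ∎

Let $g=\lfloor\lg n/(600\lg\lg n)\rfloor$. A *$q$-jammer* consists of $2q$ packets running BEB: a burst of $q$ packets at time 0, and a stream with one packet at each time $0,g,\dots,(q-1)g$.

**Lemma 7.** *Let $\sqrt n\le q\le n$. If a $q$-jammer runs alone, then w.o.p. it sends in at least half of the slots $1,\dots,qg$.*

We defer the proof to the appendix.

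## 4 Inductive Arguments

We give one induction for each direction. In the first, $\delta$ measures how far consecutive rounds overlap. Squaring continues until the density of balls drops to about $\delta$, and then the Fibonacci recurrence takes over.

**Lemma 8.** *Suppose that $t_0,t_1,\dots$ define rounds whose windows have size at least $w\ge n$, and that at most a $\delta$-fraction of any round-$i$ window lies at or after $t_{i+1}$, where $0<\delta\le1$. Suppose that w.o.p. $m_0\le2^{-H}w/32$, where $H\ge1$. Let $D=\max\{H,\lg(1/\delta)\}$, and assume $D\le\lg w=O(H\lg n)$. Then w.h.p. $m_R=0$ for some*
$$R=\lg\frac DH+\log_\phi\frac{\lg w}{D}+O(1).$$

*Proof.* Let $A$ consist of the windows of a round $i\ge1$. All balls of round $i-1$ precede $A$, and by Lemma 1, at most $2\delta m_{i-1}+\sigma$ of them land at or after $t_i$. Since $m_{i+1}\le m_i$, the set $A$ has at most $2\delta m_{i-1}+\sigma+2m_i$ rivals. Lemma 2 and $4m_i\le w$ give
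$$m_{i+1}\le\frac{8m_i(m_i+\delta m_{i-1})}{w}+3\sigma .$$
As long as $m_{i+1}>n^{1/5}$, this implies $m_{i+1}\le32\,m_i\max\{m_i,\delta m_{i-1}\}/w$. In terms of $h_i=\lg(w/(32m_i))$,
$$h_{i+1}\ge h_i+\min\{h_i,\ h_{i-1}+\lg(1/\delta)\}. \tag{1}$$

The sequence $h_i$ is nondecreasing and $h_0\ge H$. So (1) gives $h_{i+1}\ge h_i+\min\{h_i,D\}$, and hence $h_r\ge D$ for $r=1+\lceil\lg(D/H)\rceil$. Inequality (1) also gives $h_{i+1}\ge h_i+h_{i-1}$, and hence $h_{r+j}\ge D\phi^{j-1}$ for $j\ge0$.

However, $h_i<\lg w$ whenever $m_i\ge1$. Therefore, at most $n^{1/5}$ packets enter round $r+1+\lceil\log_\phi(\lg w/D)\rceil$, and Lemma 5 completes the proof. ∎

**Lemma 9.** *Let $w\ge n$, $H\ge1$, and $2^{-H}w\le d\le w$. Let $\tau_0,\tau_1,\dots$ be integers with $w\le\tau_{i+1}-\tau_i\le2^iw$. Suppose that*
$$J=\left\lfloor\log_\phi\frac{\lg n}{124H}\right\rfloor\ge1 .$$
*For $1\le j\le J$, let $G_j$ be a set of packets with arrival times in $[\frac d{2j},\frac d{2j-1})$. Suppose that such a packet, arriving at time $a$, has $[a+\tau_i,a+\tau_{i+1})$ as a window for each $i\ge0$; call this its window $i$. If w.o.p. at least $w2^{-Hj^2}$ packets of each $G_j$ enter window 2, then w.o.p. the makespan is at least $\tau_J$.*

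*Proof.* Define
$$h_j=9Hj^2+\sum_{i=1}^{j-2}h_i .$$
Then $h_1=9H$, $h_2=36H$, and $h_{j+1}=h_j+h_{j-1}+9H(2j+1)$ for $j\geq 2$. With Fibonacci numbers $F_1=F_2=1$, the solution is
$$h_j=9H(F_{j+5}-2j-5)\le62H\phi^j.$$
Thus $h_j\le\frac12\lg n$ for $j\le J$. In particular,
$$d\ge\sqrt n\qquad\text{and}\qquad w2^{-Hj^2}\ge w2^{-h_j}\ge\sqrt n . \tag{2}$$

Let $S_i$ be the set of slots in $[\tau_{i+1}+\frac d{2i+1},\ \tau_{i+1}+\frac d{2i})$. For $1\le i\le J$, we have $|S_i|\ge d/(6i^2)-1\ge d/(8i^2)$.

A packet of $G_i$ has $\frac d{2i}\le a<w$, so its window $i$ contains $S_i$ and starts before $\tau_{i+1}$. A packet of $G_j$ with $j>i$ has $0\le a<\frac d{2i+1}$, so its window $i+1$ contains $S_i$ and starts no earlier than $\tau_{i+1}$.

We show by induction on $j\leq J$ that at least $w2^{-h_j}$ packets of $G_j$ enter window $j$.

**Base Case.** For $j\le2$, this follows from the hypothesis.

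**Induction Step.** Let $j\ge3$. For $i=1,\dots,j-2$ in turn, apply Lemma 3 with $S=S_i$ and size bound $2^{i+1}w$. Take $A$ to be window $i$ of the packets in $G_i$, take $B$ to be window $i+1$ of the packets in $G_j$, and let $u=w2^{-h_i}$. All of $A$ precedes all of $B$. In passing from window $i+1$ to window $i+2$, our lower bound on the number of packets of $G_j$ is therefore multiplied by
$$\frac{u|S_i|}{32\cdot4^{i+1}w^2}\ \ge\ \frac{2^{-h_i-H}}{2^{10}\,i^2\,4^i}\ \ge\ 2^{-h_i-H-14i}.$$
We start with $w2^{-Hj^2}$ packets in window 2, and
$$Hj^2+\sum_{i=1}^{j-2}(h_i+H+14i)\le h_j .$$
By (2), the condition $f\ge\sigma$ holds in every application. This completes the induction.

In particular, some packet of $G_J$ enters window $J$, which starts no earlier than $\tau_J$. ∎

## 5 Bounding Makespan

We now combine the preceding lemmas, using the identity $2^{\log_\phi z}=z^\alpha$.

### 5.1 Binary Exponential Backoff

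*Proof of Theorem 1, upper bound.* Let $w$ be the least power of two with $w\ge64\max\{n,\Delta\}$. The slots $t_i=2^iw$ define rounds. If $m_R=0$, then the makespan is at most $t_{R+1}=O(2^Rw)$.

*Case 1: $\Delta\le n$.* Apply Lemma 8 with $H=1$ and $\delta=\Delta/w$. Then $D=\Theta(\ell)$, and the makespan is $O(n\ell(\lg n/\ell)^\alpha)$.

*Case 2: $n<\Delta\le n^2$.* Designate all windows of size less than $w$. They meet only windows of size at most $w$, of which there are $O(n\lg n)$.

A designated window of size $v$ meets at most $\lg v+2\le3\lg n$ windows of any other packet. Fix a packet and condition on the draws of all others. Its own draws are independent, and the one in its window of size $v$ coincides with another draw with probability at most $3n\lg n/v$. If $x>0$ and $v=w/2^r$, this is at most $2^{r-x-4}$. Multiplying over $r=1,\dots,\lceil x\rceil$, the packet is unlucky with probability at most $2^{-x^2/2}$. That bound is trivial if $x=0$.

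By Lemma 4, w.o.p.
$$m_0\le\bar m:=\min\{n,\ n2^{-x^2/2}+n^{2/3}\}.$$
Apply Lemma 8 with $\delta=1$ and $H=\lg(2\Delta/\bar m)=\Omega(\min\{L,\lg n\})$. The makespan is $O(\Delta(\lg n/H)^\alpha)=O(T(n,\Delta))$.

*Case 3: $\Delta>n^2$.* Apply Lemma 8 with $\delta=1$ and $H=\lg(2\Delta/n)=\Theta(\lg w)$. Then $R=O(1)$, and the makespan is $O(\Delta)$. ∎

*Proof of Theorem 1, lower bound.* The argument has two parts.

*Part 1: $\Delta\le32n$.* First let $\Delta\le n/2$, with evenly spread arrivals. Let $w$ be the power of two in $[n\ell,2n\ell)$. In Lemma 9, take $d=\Delta$, $\tau_i=2^iw$, and $H=9000\ell$. Note that $w/d\le\ell2^\ell\le2^H$.

If $J<1$, then $\ell=\Theta(\lg n)$ and $T(n,\Delta)=\Theta(n\lg n)$. The claim follows from Lemma 6, applied to all $n$ packets with $v$ the largest power of two that is at most $(n\lg n)/224$.

If $J\ge1$, let $G_j$ contain all packets arriving in $[\frac\Delta{2j},\frac\Delta{2j-1})$. Since $\Delta\ge\sqrt n$ by (2), this interval contains at least $\Delta/(5j^2)$ integers. Each is the arrival time of at least $\max\{2,n/(2\Delta)\}$ packets. So $G_j$ meets the arrival condition of Lemma 6, and $|G_j|\ge n/(10j^2)$.

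Window 2 has size $v=4w$, and $112v/|G_j|\le8960\,\ell j^2\le Hj^2$. Lemma 6 and (2) thus supply the hypothesis of Lemma 9. The makespan is at least $2^Jw=\Omega(n\ell(\lg n/\ell)^\alpha)$.

If $n/2<\Delta\le32n$, then $T(n,\Delta)=\Theta(n\lg^\alpha n)$, and it suffices to spread the arrivals evenly over $\lfloor n/2\rfloor$ times.

*Part 2: $\Delta>32n$.* Let $w$ be the power of two in $(\Delta/32,\Delta/16]$. In Lemma 9, take $d=w$, $\tau_i=2^iw$, and $H=CL$ for a large constant $C$.

If $J<1$, then $T(n,\Delta)=O(\Delta)$, and one packet arriving at time $\Delta-1$ suffices. So assume $J\ge1$. Then $L\le\lg n$, and hence $\Delta=n^{1+o(1)}$.

For $j\le J$, let $G_j$ be a batch of $N_j=\lfloor n/(4j^2)\rfloor$ packets arriving at time $\lceil w/(2j)\rceil$. For each power of two $v$ with $N_j/4<v\le2w$, set
$$\theta_v=\min\left\{\frac v{ng},\frac{ng}v\right\},\qquad q=\left\lfloor\frac{n\theta_v}{32j^2}\right\rfloor=n^{1-o(1)} .$$
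Add a $q$-jammer, shifted in time so that its $qg\le v$ slots are the first slots of the size-$v$ window of $G_j$. All arrivals occur before $5w<\Delta$. Since $\sum_v\theta_v\le4$, we use at most $\sum_jn/(2j^2)<n$ packets. The remaining packets arrive at time 0.

Call a slot of the size-$v$ window of $G_j$ *blocked* if that window's jammer would send in it when running alone. By Fact 1, the jammer also sends there in the full execution. By Lemma 7, w.o.p. the blocked fraction of the window is at least
$$\frac{qg}{2v}\ \ge\ \rho_{j,v}:=\frac{\min\{1,(ng/v)^2\}}{128j^2}.$$

Fix $j$. At least $N_j/2$ packets of $G_j$ enter the first of these windows, because their earlier windows contain fewer than $N_j/2$ slots. Condition on all draws except those of $G_j$ in windows of size greater than $N_j/4$. This determines both those packets and the blocked slots. Each of the packets then, independently, draws a blocked slot in every window with $N_j/4<v\le2w$ with probability at least $\prod_v\rho_{j,v}$. If it does, it enters window 2.

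We claim that $\prod_v\rho_{j,v}\ge2^{-O(Lj^2)}$. There are $O(Lj)$ values of $v$, so the factors $128j^2$ contribute $O(Lj^2)$ to the exponent. The other factors matter only if $\Delta>ng$, in which case they contribute
$$O\left(1+\lg^2\frac\Delta{ng}\right)=O\left(x^2+(\lg\lg\lg n)^2\right).$$
This is $O(L)$, because $\Delta>ng$ implies $L\ge\lg g=\Omega(\lg\lg n)$.

Also $N_j/2\ge w2^{-O(Lj^2)}$, and none of these hidden constants depends on $C$. For large $C$, the expected number of packets of $G_j$ that enter window 2 in this way is therefore at least $4w2^{-Hj^2}$. Lemma 1 and (2) supply the hypothesis of Lemma 9, and the makespan is at least $2^Jw=\Omega(T(n,\Delta))$. ∎

### 5.2 A Constant Number of Window Sequences

*Proof of Theorem 2.* Write $y=y_k$, and let $w$ be the least power of two with $w\ge32kn$. Divide the packets into classes $0,\dots,k-1$, by arrival times $a_0\le\dots\le a_{k-1}$ in (a) and by initial sizes in (b). Classes may be empty in the upper bound. For $i\ge0$ and $0\le j<k$, let
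$$b_{ik+j}=a_j+2^iw\ \text{ in (a)},\qquad b_{ik+j}=1+c_j(2^iw-1)\ \text{ in (b)}.$$

The sequence $b_s$ is nondecreasing, and the slots $t_i=b_{ik}$ define rounds. The interval $V_s=[b_s,b_{s+k})$ is a window of each packet in class $s\bmod k$, and $w\le|V_s|=O(n2^{s/k})$. Let $\mu_s$ be the number of packets of that class that enter it. For $s\ge k$, the interval $V_s$ meets only the windows $V_{s'}$ with $|s-s'|<k$.

*Upper bound.* Let $\bar\mu_s=\max_{s'\ge s}\mu_{s'}$. Since $\mu_{s'+k}\le\mu_{s'}$, this maximum is attained at some $s'<s+k$. The copies of $V_s$ have at most $2k\bar\mu_{s-k+1}$ rivals. Applying Lemma 2 to each of $V_s,\dots,V_{s+k-1}$ gives, for $s\ge k$,
$$\bar\mu_{s+k}\le\frac{8k\,\bar\mu_s\,\bar\mu_{s-k+1}}{w}+2\sigma .$$

Let $h_s=\lg(w/(16k\bar\mu_s))\ge1$. As long as $\bar\mu_{s+k}>n^{1/5}/k$, we obtain $h_{s+k}\ge h_s+h_{s-k+1}$. Since $y^{s+k}=y^s+y^{s-k+1}$, induction gives $h_s\ge y^{s-2k}$ in this range. As $h_s<\lg w$ there, we have $m_i\le k\bar\mu_{ik}\le n^{1/5}$ for some fixed $i=\alpha_k\lg\lg n+O(1)$. By Lemma 5, the makespan is $O(2^in)=O(n\lg^{\alpha_k}n)$.

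*Lower bound.* For $k=1$, apply Lemma 6 with the largest window size that is at most $(n\lg n)/224$.

Let $k\ge2$. In both instances, every class has $\Theta(n)$ packets and $b_{s+1}-b_s=\Omega(n)$. For a large constant $C$, Lemma 6 gives $\mu_s\ge n2^{-C}$ for all $s<2k$.

For $s\ge k$, the window $V_{s-k+1}$ starts before $V_s$, and both contain $[b_s,b_{s+1})$. By Lemma 3, lower bounds $\mu_s\ge n2^{-e}$ and $\mu_{s-k+1}\ge n2^{-e'}$ with $e,e'\ge0$ imply
$$\mu_{s+k}\ge n2^{-e-e'-Cs},$$
provided the right side is at least $\sigma$.

Let $e_s=C'y^s-C(s+2k)$, where the constant $C'$ is large enough that $e_s\ge C$ for $s<2k$. Direct substitution shows $e_{s+k}\ge e_s+e_{s-k+1}+Cs$. By induction, $\mu_s\ge n2^{-e_s}\ge\sqrt n$ whenever $C'y^s\le\frac12\lg n$. For the largest such $s$, the makespan is at least $b_s=\Omega(n2^{s/k})=\Omega(n\lg^{\alpha_k}n)$. ∎

### 5.3 Fixed Backoff

*Proof of Theorem 3.* For the upper bound, the slots $t_i=\Delta+(11+i)w$ define rounds. Designate the 11 windows of each packet that start in $[\Delta,t_0)$. Only $O(n)$ windows meet a designated window.

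Fix a packet and condition on its 11 designated draws. Each of these slots is drawn by another packet with probability at most $1-(1-1/w)^{n-1}\le1-1/e$. For independent balls, identically distributed or not, the occupancy numbers are negatively associated [8]. In particular, the probability that several given bins are all occupied is at most the product of the individual probabilities. So the packet is unlucky with probability at most $(1-1/e)^{11}<1/128$.

By Lemma 4, w.o.p. $m_0\le w/64$. Lemma 8 with $H=\delta=1$ gives $R=\alpha\lg\lg n+O(1)$. The makespan is at most $t_{R+1}=\Delta+\alpha w\lg\lg n+O(n)$.

For the lower bound, use Lemma 9 with $d=n$, $\tau_i=1+iw$, and $H$ a large constant. Let $G_j$ contain all packets arriving in $[\frac n{2j},\frac n{2j-1})$, so that $|G_j|\ge n/(5j^2)$. Their arrival times differ by at most $w/2$. Applying Corollary 2 to windows 0 and 1 shows that $\Omega(n/j^8)\ge w2^{-Hj^2}$ of them enter window 2. The makespan is thus at least $Jw=\alpha w\lg\lg n-O(n)$. ∎

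## 6 Summary and Future Work

The repeated squaring behind the batch bounds for BEB and FB relies on aligned windows. When windows overlap, a Fibonacci recurrence replaces it, and this yields the worst-case makespan of BEB for every length of the arrival period.

Three questions remain. First, we assume that arrival times are fixed in advance, and we have not analyzed an adversary that chooses them while watching the channel. Second, our worst-case arrivals for large $\Delta$ are specially constructed, and the makespan under random arrivals in that range may be smaller. Third, it would be interesting to know how much staggering the non-monotonic Sawtooth Backoff (see [13]) can tolerate before it loses its linear makespan.

## Appendix: Proof of Lemma 7

Divide the slots $1,\dots,qg$ into *blocks* of $\beta=\lceil n^{1/10}\rceil$ slots, ignoring a final partial block. A block is *jammed* if at most $\beta/(16g)$ of its slots end up with fewer than two balls. It suffices to show that w.o.p. every block is jammed.

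The *load* of a block is the sum of $1/|W|$ over all entered windows $W$ that contain it. Let $U=\lceil\lg(32g)\rceil$, and note that $U\le\lg\lg n$.

**Claim 1.** *W.o.p., every block with load greater than $16U$ is jammed.*

*Proof.* Fix a block. As the balls are thrown, let $Z$ be the number of additional balls needed for each of its slots to hold at least two. Initially $Z=2\beta$, and at any time at least $Z/2$ slots hold fewer than two balls.

For $0\le r<U$, let $z=2\beta/2^r$, and let *phase $r$* consist of the balls thrown while $z/2<Z\le z$. Let $\lambda_r$ be their contribution to the load. A ball of this phase whose window $W$ contains the block reduces $Z$ with conditional probability at least $z/(4|W|)$. At most $z$ reductions occur in the phase, so Lemma 1 gives $z\ge z\lambda_r/8-\sigma$. Since $z\ge\sigma$, we have $\lambda_r\le16$.

If the load exceeds $16U$, some ball is therefore thrown after all phases have ended. At that point $Z\le2\beta/2^U\le\beta/(16g)$, so the block is jammed. ∎

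We now argue by induction over the blocks.

**Base Case.** Consider a slot $s\le n^{2/5}$. The burst's window containing $s$ has size at most $n^{2/5}$, and at least $q-n^{2/5}\ge q/2$ burst packets enter it. By Lemma 1, slot $s$ receives at least $n^{1/10}/4-\sigma\ge2$ balls. So all blocks within $[1,n^{2/5}]$ are jammed.

**Induction Step.** Consider a later block $[t,t+\beta)$, so that $t\ge2n^{1/3}$, and assume that all earlier blocks are jammed. Let $v$ be a power of two in $[n^{1/5},n^{1/3}]$.

The size-$v$ window of a packet arriving at time $a$ contains the block exactly when $t+\beta-2v\le a\le t-v$. At least $v/(2g)$ stream packets satisfy this. Any of them that does not enter this window has succeeded in one of the $2v$ slots before $t$.

Those slots are covered by at most $4v/\beta$ jammed blocks, so they contain at most $v/(4g)$ successes. Hence at least $v/(4g)$ of the windows are entered, and together they contribute at least $1/(4g)$ to the load.

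There are at least $(\lg n)/8$ choices of $v$, so the load is at least
$$\frac{\lg n}{32g}\ge18\lg\lg n>16U .$$
By Claim 1, the block is jammed. ∎
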